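# The Possible Ignition Thresholds of Quorum Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quorum percolation a neuron fires once $m$ of its inputs have fired, and a drug can raise $m$ without changing the wiring. We ask which thresholds $f^\star(2),\dots,f^\star(M)<1$ one wiring can produce, for directed networks that ignite completely in a single transition. We prove that $f^\star(m+m'-1)\ge f^\star(m)+f^\star(m')$, whatever loops or correlations are present. For thresholds at most $1/(28M^2)$ this is the only constraint: every sequence that satisfies it is realized. Some cap tending to zero with $M$ is unavoidable. For large quorums we also realize thresholds up to any $\eta<1/4$, with a relative error of about $2\eta$ in the quorum. The random graph model obeys a strictly stronger law, so no choice of its degree distribution produces all of these curves.

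---

The collective response of a large network is often easier to measure than its wiring. It is therefore useful to know which features of the response are forced by the rule that the nodes follow. Neural cultures pose this question directly, because their rule can be tuned. A synaptic blocker raises the number $m$ of inputs that a neuron needs, and the same network can be stimulated again at each value of $m$.

Cohen, Keselman, Moses, Rodríguez Martínez, Soriano and Tlusty [1] described this experiment by quorum percolation (QP) on a random graph. They identified the dependence of the ignition threshold $f^\star$ on $m$ as a signature of QP, and proposed to explore it for other degree distributions. Here we ask how far $f^\star(m)$ can be varied when the entire wiring is free. We prove a lower bound that links different quorums, and construct networks showing that, for small thresholds, it is the complete answer.

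Earlier work treats specific families of networks, or one quorum at a time. Amini [2] proved the equation of [1] for random directed graphs. Tlusty and Eckmann [3] explained how nucleation lowers the threshold of metric graphs. In bootstrap percolation, thresholds have been computed or bounded on regular and Galton–Watson trees [4–6], and trees with arbitrarily small threshold have been built for a given quorum and branching number [5]. We know of no earlier characterization of the thresholds that one network can have at several quorums. The construction borrows two ideas from circuit theory [7–11], which are credited where they are used.

## Model

A network is a finite directed graph on $N$ neurons, without self-connections or multiple edges. A set $S$ of *seeds* fires first, and then any neuron with at least $m\ge1$ firing inputs fires. The final firing set is $\langle S\rangle_m$, and the other neurons are *silent*.

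Each neuron is a seed independently with probability $f$. Let $q_v(m,f)$ be the probability that $v$ is silent, and let $\Phi(m,f)=1-N^{-1}\sum_vq_v(m,f)$.

A sequence of networks with $N\to\infty$ has *ignition threshold* $f^\star(m)\in[0,1]$ at quorum $m$ if two conditions hold.

1. For $f>f^\star(m)$, we have $\Phi(m,f)\to1$.
2. For $f<f^\star(m)$, no positive fraction of the neurons is almost certain to fire:
$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ N^{-1}\,\bigl|\{v:q_v(m,f)<\varepsilon\}\bigr|=0 .$$

The second condition excludes, for example, a union of two equally large cultures with different thresholds.

Fix a largest quorum $M\ge2$. It is convenient to index by $n=m-1$, the number of firing inputs that a silent neuron can tolerate. A nonnegative sequence $a(0),\dots,a(M-1)$ with $a(0)=0$ is *superadditive* if $a(n+n')\ge a(n)+a(n')$ whenever $n+n'\le M-1$. Such a sequence is nondecreasing.

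**Theorem 1 (bound).** *Let $m-1=\sum_i(m_i-1)$ and $f=\sum_if_i<1$. For every neuron $v$ of every network,*
$$q_v(m,f)^{\,1-f}\ \ge\ \prod_i q_v(m_i,f_i).\tag{1}$$
*Consequently, whenever the three thresholds exist,*
$$f^\star(m+m'-1)\ \ge\ \min\{1,\ f^\star(m)+f^\star(m')\}.\tag{2}$$

For the converse, fix an integer $K\ge2M$ and any distribution $p_k$ on $\{M,\dots,K\}$.

**Theorem 2 (exact converse).** *Let $a$ be superadditive with $a(M-1)\le1/(7K^2)$. There is a sequence of networks, whose input and output degree distributions both converge to $p_k$, such that*
$$f^\star(m)=a(m-1)\qquad\text{for all }2\le m\le M .$$

Taking $K=2M$, a list of numbers in $[0,1/(28M^2)]$ is the list of thresholds of some sequence of networks if and only if it is superadditive in $m-1$. Larger thresholds can be reached if the quorum is matched only approximately.

**Theorem 3 (large quorums).** *Let $\eta,\theta>0$ satisfy $(2\eta+\theta)K\le M$, and let $a$ be superadditive with $a(M-1)\le\eta$. There is a sequence of networks, whose input and output degree distributions both converge to $p_k$, such that for every $m\le M$ with $n=m-1\ge8\theta^{-2}\ln M$:*

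- *if $f>a(n)$, then $\Phi(m,f)\to1$;*
- *if $f<a(\lfloor(1-2\eta-\theta)n\rfloor)$, then all but $o(N)$ neurons have $q_v(m,f)\ge1/2$.*

Throughout, $B(k,x,m)$ denotes the probability that a binomial variable with parameters $k,x$ is at least $m$.

## Bound

The starting point is a counting observation. If $m-1=\sum_i(m_i-1)$, then
$$\Bigl\langle\bigcup_iS_i\Bigr\rangle_m\ \subseteq\ \bigcup_i\langle S_i\rangle_{m_i}.\tag{3}$$
Indeed, a neuron outside the right side has at most $m_i-1$ inputs in $\langle S_i\rangle_{m_i}$, hence at most $m-1$ inputs in the union. Firing at quorum $m$ therefore never leaves the union.

Applying (3) to two independent seed sets would give only the density $f_1+f_2-f_1f_2$. The next lemma reaches the full sum. It is in the spirit of the reverse hypercontractive inequalities [12], and we prove it by the usual induction on coordinates. Let $\mu_f$ be the law of a random subset of a finite set, with each element included independently with probability $f$.

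**Lemma 4.** *Let $\mathcal A_1,\dots,\mathcal A_j$ be families closed under taking subsets. Let $\mathcal A$ contain every union $S_1\cup\dots\cup S_j$ with $S_i\in\mathcal A_i$. If $f=\sum_if_i<1$, then*
$$\mu_f(\mathcal A)^{1-f}\ge\prod_i\mu_{f_i}(\mathcal A_i).$$

*Proof.* Put $c=1/(1-f)$. For $0\le z\le1$,
$$1-f+fz^c\ \ge\ e^{-fc(1-z)}.\tag{4}$$
To see this, note that the difference of the logarithms vanishes at $z=1$ and has derivative
$$fc\left[\frac{z^{c-1}}{1-f+fz^c}-1\right].$$
This is nonpositive, since $z^{c-1}=(z^c)^f\le1-f+fz^c$ by the arithmetic–geometric mean inequality.

The lemma is trivial on an empty ground set. Otherwise fix an element $x$. Split each family into the sets that omit $x$ and the sets that contain it, and delete $x$ from the latter. Denote the measures of these two sections, on the smaller ground set, by $\alpha_i^0,\alpha_i^1$ for $\mathcal A_i$ and by $\alpha^0,\alpha^1$ for $\mathcal A$. Closure under subsets gives $\alpha_i^1\le\alpha_i^0$, so we may assume that $P=\prod_i\alpha_i^0>0$. Let $z=\max_i\alpha_i^1/\alpha_i^0\le1$.

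Induction gives $\alpha^0\ge P^c$. It also gives $\alpha^1\ge(zP)^c$, by using the second section for a maximizing index and the first section for all other indices. By (4),
$$\mu_f(\mathcal A)^{1/c}\ \ge\ Pe^{-f(1-z)}\ \ge\ P\prod_i\bigl[1-f_i(1-z)\bigr]\ \ge\ \prod_i\mu_{f_i}(\mathcal A_i).\qquad\square$$

*Proof of Theorem 1.* Let $\mathcal A_i$ and $\mathcal A$ consist of the seed sets that leave $v$ silent at quorums $m_i$ and $m$, respectively. By (3), Lemma 4 applies and gives (1).

If (2) fails, choose $f$ strictly between its two sides. Write $f=f_1+f_2$, where $f_1$ is zero or less than $f^\star(m)$, and $f_2$ is zero or less than $f^\star(m')$. For some $\varepsilon>0$ and all large $N$, at least half of the neurons have both $q_v(m,f_1)\ge\varepsilon$ and $q_v(m',f_2)\ge\varepsilon$. By (1), they have $q_v(m+m'-1,f)\ge\varepsilon^{2/(1-f)}$. This contradicts $\Phi(m+m'-1,f)\to1$. $\square$

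## Construction

We first allow seeds only in a designated set of neurons. We then protect the resulting circuit against seeds elsewhere, and finally use it to drive a large network.

### One circuit for all quorums

Let $v$ be a neuron and $X$ a set of other neurons. For $S\subseteq X$, let $\rho(S)$ be the largest quorum at which the seeds $S$ ignite $v$, or $0$ if there is none.

**Theorem 5.** *A function $\rho$ from the subsets of a finite set $X$ to the nonnegative integers arises in this way if and only if it is nondecreasing and*
$$\rho(S)\le|S|,\qquad \rho(S\cup T)\le\rho(S)+\rho(T).\tag{5}$$

The proof uses a recursion in which each input of a gate is excused from one constraint. This idea goes back to Baker and Pixley [7] and to Hirt and Maurer [8]. It is used in [9] for circuits made of one fixed threshold gate; see also Proposition 4 of [10]. Here the constraints belong to different quorums, and we weight them so that one wiring meets them all.

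*Proof.* For necessity, monotonicity is clear. The first non-seed to fire needs $m$ seed inputs, so $\rho(S)\le|S|$. Subadditivity follows from (3) with quorums $\rho(S)+1$ and $\rho(T)+1$.

For sufficiency, make the elements of $X$ neurons without inputs, called *sensors*. A *circuit* is a tree of further neurons, called *gates*, directed towards an output gate. Gates may also receive inputs from sensors. Copies of a circuit have disjoint gates but share the sensors. We say that a circuit fires when its output does.

Fix $U\subseteq X$ and put $h=\rho(U)$. For each family $\mathcal T$ of subsets of $X$ we build a circuit $C(U,\mathcal T)$ with two properties:

- **(a)** with seeds $U$, it fires at every quorum $m\le h$;
- **(b)** with seeds $T\in\mathcal T$, it is silent at every quorum $m>\rho(T)$.

We use induction on $|\mathcal T|$. Choose integers $0\le c_T\le\rho(T)$, for $T\in\mathcal T$, such that
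$$\sum_Tc_T=\min\Bigl\{h,\ \sum_T\rho(T)\Bigr\}.$$
The output gate has exactly $h$ inputs:

- for each $T\in\mathcal T$, the outputs of $c_T$ copies of $C(U,\mathcal T\setminus\{T\})$;
- $h-\sum_Tc_T$ distinct sensors from $U\setminus\bigcup\mathcal T$.

There are enough such sensors, because monotonicity and (5) give
$$h\le\sum_T\rho(T)+\Bigl|U\setminus\bigcup\mathcal T\Bigr|.$$
The same prescription covers the initial case $\mathcal T=\emptyset$.

With seeds $U$ and $m\le h$, all $h$ inputs fire, which proves (a). With seeds $T\in\mathcal T$ and $m>\rho(T)$, the sensor inputs are silent. So are the copies of $C(U,\mathcal T\setminus\{T'\})$ for $T'\ne T$. At most $c_T<m$ inputs fire, which proves (b).

Now take $M\ge\max\{2,\rho(X)\}$. The *join* of two circuits is a new gate fed by $M$ copies of each. At any quorum $m\le M$, it fires exactly when at least one of them does. Let $C$ be obtained by successively joining the circuits $C(U,2^X)$ for all $U\subseteq X$.

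Consider seeds $S\subseteq X$. If $m\le\rho(S)$, then $C(S,2^X)$ fires, and so does $C$. If $m>\rho(S)$, all the joined circuits are silent, and so is $C$. $\square$

### Seeds inside the circuit

In QP the gates can themselves be seeds. We suppress these errors by von Neumann's method of restoration [11]. A *cleaning stage* replaces a circuit by a new gate fed by $M$ copies of it.

Repeat the construction above, applying $R$ cleaning stages after forming each $C(U,\mathcal T)$ and each join. Call the result $\widehat C$, and let $T$ be the set of sensors that are seeds. If $m\le\rho(T)$, then $\widehat C$ still fires, since additional seeds can only help. The opposite direction needs an estimate.

**Lemma 6.** *Let $0\le w<m\le M$ be integers, and let $K\ge2M$. Suppose that $\varphi\ge0$ and $0<\delta\le\gamma<1$ satisfy*
$$\varphi+B(M,\delta,m-w)\le\gamma,\tag{6}$$
$$F(x):=\varphi+B(K,x,m)<x\qquad\text{for }\delta\le x\le\gamma.\tag{7}$$
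*For all sufficiently large $R$, the following holds at quorum $m$ and every $f\le\varphi$. Conditionally on any value of $T$ with $\rho(T)\le w$, the circuit $\widehat C$ fires with probability at most $\delta$.*

*Proof.* The function $F$ is increasing, and $x-F(x)$ has a positive minimum on $[\delta,\gamma]$. Hence, for large $R$, the $R$th iterate of $F$ maps $[0,\gamma]$ into $[0,\delta]$. Given $T$, circuits with disjoint gates fire independently. Cleaning therefore reduces a firing probability of at most $\gamma$ to at most $\delta$.

We claim that each cleaned $C(U,\mathcal T)$ with $T\in\mathcal T$ fires with probability at most $\delta$. Before its final cleaning, its output has at most $M$ inputs. At most $c_T\le w$ of them are copies of $C(U,\mathcal T\setminus\{T\})$, and its sensor inputs are silent. By induction, each remaining input fires with probability at most $\delta$. By (6), the output fires with probability at most $\gamma$, and cleaning proves the claim.

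A join has $2M\le K$ inputs, so it preserves the bound $\delta$ by (7). $\square$

### The network

Given a superadditive sequence $a$, take $W$ sensors and set $b(n)=Wa(n)+n$. Define $\rho(S)$ to be the least $n\in\{0,\dots,M-1\}$ with $|S|\le b(n)$, or $M$ if there is none.

This function is nondecreasing, and $\rho(S)\le|S|$ because $b(n)\ge n$. If $\rho(S)+\rho(T)\le M-1$, then
$$|S\cup T|\le b(\rho(S))+b(\rho(T))\le b(\rho(S)+\rho(T)).$$
Otherwise subadditivity is immediate. Thus (5) holds, and we obtain a circuit $\widehat C$.

Let $Y$ be a set partitioned into blocks, with $\lfloor Wp_k/k\rfloor$ blocks of each size $k$. Form layers $0,\dots,D$, each indexed by $Y^D$. Layer $0$ consists of the outputs of separate copies of $\widehat C$. For $j\ge1$, neuron $(j,y)$ receives an input from $(j-1,y')$ when $y'$ agrees with $y$ outside coordinate $j$, and $y'_j$ lies in the block of $y_j$. We call these layers the *bulk*.

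For $0<j<D$, the input and output degrees of $(j,y)$ are the sizes of the blocks of $y_j$ and $y_{j+1}$. Let $W\to\infty$, with $D$ equal to $W$ times the number of neurons in $\widehat C$. The bulk then contains all but $o(N)$ neurons, and both degree distributions converge to $p_k$.

Distinct inputs of $(j,y)$ have distinct $j$th coordinates, and their ancestors in the bulk inherit those coordinates. These inputs therefore share no ancestors except sensors, and are independent given $T$. The law of large numbers for $|T|$ now gives two conclusions at quorum $m=n+1$.

**Ignition.** If $f>a(n)$, then $|T|>b(n)$ with probability tending to one. In that event $\rho(T)\ge m$, so all of layer $0$ fires. Every later neuron has at least $M$ inputs, so the whole bulk fires.

**Silence.** Suppose that (6) and (7) hold with $\varphi\ge a(n)$, and that $R$ is large enough for Lemma 6. If $f<a(w)$, then $\rho(T)\le w$ with probability tending to one. Given such a $T$, Lemma 6 bounds the firing probabilities in layer $0$ by $\delta$. By (7), this bound passes from each layer to the next. Every bulk neuron thus fires with probability at most $\delta+o(1)$.

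One value of $R$ serves all of the finitely many quorums considered.

### Choice of parameters

Suppose that $a(M-1)\le\eta$ and $1\le n\le M-1$. Since $\lfloor(M-1)/n\rfloor\ge M/(2n)$, superadditivity gives
$$a(n)\le\varphi:=2\eta n/M .$$
It remains to verify (6) and (7) with this $\varphi$.

*Proof of Theorem 2.* Take
$$\eta=\frac1{7K^2},\qquad w=n,\qquad\delta=2\varphi,\qquad\gamma=5\eta n .$$
Then $\delta<\gamma<1/2$. Condition (6) follows from
$$\varphi+M\delta=2\eta n(2+1/M)\le\gamma.$$
For $x\le\gamma$, the union bound and $n^n/(n+1)!\le e^{n-1}/2$ give
$$B(K,x,n+1)\le\frac{(Kx)^{n+1}}{(n+1)!}\le x\,\frac{5K^2\eta}{2}\,(5eK\eta)^{n-1}\le\frac{5x}{14}.$$
Here $5eK\eta<1$ because $K\ge4$. For $x\ge\delta$ we also have $\varphi\le x/2$, so (7) holds. Since $w=n$, ignition and silence together give $f^\star(m)=a(n)$. $\square$

*Proof of Theorem 3.* Take
$$w=\lfloor(1-2\eta-\theta)n\rfloor,\qquad\delta=\gamma=(2\eta+\theta/2)\,n/M<1/2 .$$
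By Chernoff's bound, a binomial variable of mean $\mu$ is at least $\mu+s$ with probability at most $\exp[-s^2/(2(\mu+s))]$. With $s=\theta n/2$, the hypotheses give
$$M\delta+s=(2\eta+\theta)n\le\min\{n,\,m-w\},\qquad K\delta+s\le n .$$
Thus $B(M,\delta,m-w)$ and $B(K,\delta,m)$ are both at most $e^{-\theta^2n/8}\le1/M$. Finally, $\delta-\varphi=\theta n/(2M)>1/M$, since $\theta n\ge8(\ln2)/\theta>2$. This proves (6) and (7). $\square$

In these networks only the sensors have unbounded degree. If an error $\varepsilon$ in the thresholds is allowed, and $p_M=0$, Theorem 2 also holds with all degrees bounded independently of $N$. Give each copy of $\widehat C$ its own sensors, keep their number large but fixed, and let $Y$ and $D$ grow.

- For $f\le a(n)-\varepsilon$, the firing probabilities in layer $0$ are at most $\gamma$, and they remain so by (7).
- For $f\ge a(n)+\varepsilon$, the silence probabilities in layer $0$ are as small as we wish. Each layer replaces a bound $x$ on them by $\binom{M+1}{2}x^2$, so $\Phi\to1$.

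## Comparison of Construction and Bound

The linear sequences $a(n)=cn$, with $c$ small, attain equality in (2) for all pairs of quorums at once. At the other extreme, take $M=2m-2$, and let $a(n)$ be a small positive constant for $n\ge m-1$ and zero otherwise. This sequence is superadditive. A positive threshold can therefore remain unchanged from quorum $m$ to quorum $2m-2$, although any threshold up to $1/2$ must at least double by quorum $2m-1$.

Such flat stretches persist at substantial excitation. In Theorem 3 take $K=2M$, $\eta=0.1$ and $\theta=0.01$, with $a(n)=0.1$ for $n\ge M/2$ and zero otherwise. For large $M$ this gives
$$f^\star(m)=0.1\qquad\text{for all }\ 0.64M\le m\le M.\tag{8}$$

The exact converse, however, cannot hold with a cap independent of $M$.

**Proposition 7.** *For sufficiently large $M$, if $f^\star(2)$ and $f^\star(M)$ exist and $f^\star(M)<1$, then $f^\star(2)\le5M^{-3/2}$.*

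In particular, the superadditive sequence $a(n)=6nM^{-3/2}$ is not realized, although its values are below $6M^{-1/2}$.

*Proof.* Put $s=\lfloor M/2\rfloor$, $t=M-s$ and $f=5M^{-3/2}$. For large $M$ we have $B(s,f,2)>1/t$, since $B(s,f,2)\sim25/(8M)$.

Fix integers $\ell,\Delta\ge2$, and fix $f'$ with $f^\star(M)<f'<1$. For a neuron $v$, let $Z_v$ consist of the starting points of directed paths to $v$ that have length less than $\ell$ and use only neurons of input degree at most $\Delta$. Then $|Z_v|\le\Delta^\ell$. If the complement of $Z_v$ fails to ignite $v$ at quorum $M$, then $q_v(M,f')\ge(1-f')^{\Delta^\ell}$. This happens for only $o(N)$ neurons.

Consider any other $v$. Order the neurons ignited at quorum $M$ by the complement of $Z_v$ according to firing time, breaking ties arbitrarily. For each such $u\in Z_v$, choose $M$ inputs that precede it. Call the first $t$ of them *early* and the other $s$ *late*.

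Run a random walk from $v$, independently of the random seeds, moving at each step to a uniformly chosen early input. Stop after $\ell$ steps, or upon reaching a neuron outside $Z_v$. At quorum $2$, a silent neuron has at most one firing input. Hence all visited neurons are silent with probability at least $q_v(2,f)(1-1/t)^\ell$.

Now condition on the walk. If it stops in fewer than $\ell$ steps, its last neuron has more than $\Delta$ inputs. Otherwise, the sets of late inputs of its first $\ell$ neurons are disjoint, since each set wholly precedes the previous one in our order. Silence permits at most one seed in each of these sets. Therefore
$$q_v(2,f)(1-1/t)^\ell\le[1-B(s,f,2)]^\ell+[1-B(\Delta,f,2)].$$
Letting $N\to\infty$, then $\Delta\to\infty$, and then $\ell\to\infty$ shows that $\Phi(2,f)\to1$. $\square$

## Comparison of Construction and Random Graphs

The model of [1] is the equation
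$$\Phi=f+(1-f)\Psi_m(\Phi),\qquad\Psi_m(x)=\sum_kp_kB(k,x,m).$$
Let $p_k$ now be any distribution supported on $k\ge M$. The threshold for complete ignition in this model is the least $f$ such that
$$f+(1-f)\Psi_m(x)\ge x\qquad\text{for }0\le x\le1.\tag{9}$$
We denote it by $f_{\rm tree}(m)$. It is also the critical probability of the corresponding Galton–Watson tree, by equation (11) of [5]. Markov's inequality for the number of silent inputs gives $1-\Psi_m(x)\le m(1-x)$, so $f_{\rm tree}(m)<1$.

**Proposition 8.** *For every such distribution, $f_{\rm tree}(m)/(m-1)$ is nondecreasing on $2\le m\le M$.*

*Proof.* Let $2\le m<M$, and let $f\in(0,1)$ satisfy (9) at quorum $m+1$. Put $f'=(m-1)f/m$ and $L(x)=(x-f')/(1-f')$. It suffices to show that $\Psi_m\ge L$.

Differentiating the binomial tail gives $x\Psi_m'=m(\Psi_m-\Psi_{m+1})$. Since $\Psi_m(1)=1$, it follows that
$$\Psi_m(x)=x^m\Bigl[1+\int_x^1my^{-m-1}\Psi_{m+1}(y)\,dy\Bigr].$$
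Inserting $\Psi_{m+1}(y)\ge\max\{0,y-f\}/(1-f)$ gives $\Psi_m\ge H$, where
$$H(x)=\begin{cases}\dfrac{x-f+(x-x^m)/(m-1)}{1-f},&x\ge f,\\[2mm](x/f)^mH(f),&x<f.\end{cases}$$

Write $\sigma=1+f+\dots+f^{m-2}$. Then $H(f)=f\sigma/(m-1)$ and $L(f)=f/[m-(m-1)f]$. We have $H(f)\ge L(f)$, because
$$[m-(m-1)f]\,\sigma=(m-1)(1-f^{m-1})+\sigma\ge m-1 .$$
On $[f,1]$ the function $H$ is concave, and $H(1)=L(1)$, so $H\ge L$ there. On $(0,f]$ the ratio $H(x)/x^m$ is constant, while $L(x)/x^m$ is increasing, since its derivative has the sign of $f-x$. So $H\ge L$ there too. $\square$

In the random graph model, a positive threshold thus rises with every unit of quorum. Across the range in (8) it would rise by more than half, whatever the degree distribution. The constructed networks escape this law because different inputs of a neuron depend on the same sensors. These feed-forward loops are correlations of the kind that the equation of [1] omits.

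## Discussion

For small thresholds, superadditivity is the whole of what the quorum rule implies about $f^\star(m)$. Any stronger relation needs an assumption about the wiring, and Theorem 2 shows that prescribing the limiting degree distributions on $\{M,\dots,K\}$ is not enough. The constructed networks are very large and are controlled by a small minority of their neurons. They mark the limits of the theory and are not proposed as models of a culture.

The bound also applies to finite networks, with no assumption of a sharp or complete transition. Averaging (1) with Jensen's inequality gives, for integers $j\ge1$ with $jf<1$,
$$1-\Phi\bigl(j(m-1)+1,\ jf\bigr)\ \ge\ \bigl[1-\Phi(m,f)\bigr]^{\,j/(1-jf)} .$$
This relates two measurable response curves and contains no connectivity parameter. With the calibration of [1], the case $j=2$ compares the drug-free culture ($m=15$) with the same culture at $280$ nM CNQX ($m=29$). No choice of wiring could explain a violation. It would point to the firing rule, the independence of the sensitivities, or the calibration.

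Inequality (1) extends to infinite graphs with finite degrees, by exhausting them with finite subgraphs. Let $p_c(G,r)$ be the infimum of the densities at which $r$-neighbor bootstrap percolation almost surely occupies all of $G$. For every such graph that is vertex-transitive, we obtain
$$p_c(G,r+r'-1)\ge\min\{1,\ p_c(G,r)+p_c(G,r')\}.$$

Two questions remain open. The largest cap under which every superadditive sequence is realized lies between the orders $M^{-2}$ and $M^{-1/2}$, and we have not determined it. We also do not know whether undirected or vertex-transitive networks obey further constraints.
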